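# On the number of terms in a multi-term McCormick inequality for Boolean logical pattern generation

Claude

*Autonomous unpublished manuscript*

**Abstract** The 0–1 multilinear program for LAD pattern generation is strengthened by inequalities that relax many objective terms at once, with unit coefficients. Known ones come from stars around constraint terms. This paper asks how many objective terms any such inequality can contain when the data have $n$ attributes and its validity rests on $q$ constraint terms. For $q\le n$, we show that the maximum is of order $n+q^2$, whereas the known general upper bound is of order $nq$. The maximum is asymptotic to $2n$ from just above $q=\log_2 n$ through $q=o(\sqrt n)$, and to $q^2/2$ when $q/\sqrt n\to\infty$ and $q\le n$. Sets of stars lose a factor of two in the first range and an unbounded factor in the second. The same quantity determines asymptotically the largest factor by which these inequalities can improve the McCormick bound.

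**Keywords** Logical analysis of data · Pattern · 0–1 multilinear programming · Multi-term polyhedral relaxation · Clique · Star

## 1 Introduction

Logical Analysis of Data (LAD) classifies observations by patterns, which are conjunctions of literals that hold on some data of one type and on none of the other [2]. Let $S^+$ and $S^-$ index distinct $+$ and $-$ observations $A_i\in\{0,1\}^n$, and let $m^+=|S^+|$. Number the attributes $1,\dots,n$ and their negations $n+1,\dots,2n$, and let $J_i$ be the set of the $n$ literals that are false on $A_i$. If $x_j\in\{0,1\}$ indicates the use of literal $j$, a $+$ pattern of maximum coverage is found by maximizing $\sum_{i\in S^+}y_i$ subject to

$$y_i=\prod_{j\in J_i}(1-x_j),\quad i\in S^+,\qquad\qquad x_j+x_{n+j}\le 1,\quad j=1,\dots,n,\tag{1}$$

$$\sum_{j\in J_i}x_j\ge 1,\quad i\in S^-\tag{2}$$

(see [15]). Thus each $+$ observation supplies an objective term and each $-$ observation a constraint term. The McCormick relaxation [11] replaces the products in (1) by $y_i\le 1-x_j$, $j\in J_i$.

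Yan and Ryoo [16] merged McCormick inequalities into inequalities

$$\sum_{i\in U}y_i\le 1-x_j.\tag{3}$$

Their set $U$ consists of the leaves of a star, that is, of $+$ observations at Hamming distance 1 from one $-$ observation, or of the leaves of $q$ compatible stars. They later obtained multi-term inequalities and facets from cliques in other graph representations of the data [17]. The benefit of (3) grows with $|U|$, which suggests the question of this paper: *how many objective terms can $q$ constraint terms merge into one inequality, and how close do $q$ stars come to this limit?*

Validity of (3) depends on whether pairs of $+$ observations have a common pattern. This relation appears in the rejectability graph of [14]. The largest number of true points of a Boolean function, no two of which satisfy a common implicant, is the dual form of the parameter $ess$ of [3,6]. Our question therefore asks for the maximum of this parameter over functions with $q$ zeros.

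The upper bounds known to us come from disjunctive normal forms (DNFs). A function with $q$ zeros has a DNF with $O(nq)$ terms (see [12]), and with about $n$ terms when $q$ is somewhat smaller than $\log_2 n$ [18]. D'yakonov [4] obtained $2n+(q^2-5q)/2$ terms when the matrix of zeros is reduced and contains an identity submatrix of order $q$ (see [10]). No such bound holds for DNFs in general. When $q$ is a fixed positive power of $n$, almost all functions with $q$ zeros need $nq$ terms up to logarithmic factors [8,5].

We show that the number of terms in (3) is nevertheless at most $2n+O(q^2)$ for every dataset. We also find its asymptotic maximum for $q\le n$, outside two transition ranges. The proof charges terms to attributes and then bounds, by a rank argument, the number of attributes that are charged often. Rank arguments with low-degree polynomials go back to Lovász [9] and are used for constraint sparsification in [7]. Our assignment of points to nearest neighbors under a weighted distance is related to the intersection inequality of Boros et al. [1]. The main new step shows that only $O(q^2/\lambda^{1+1/79})$ of the relevant attributes can be charged $\lambda$ times. Saving a power of $\lambda$ over the easy bound $O(q^2/\lambda)$ removes a logarithm and yields the leading constant $1/2$.

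Section 2 states and proves the main results, Sect. 3 illustrates them on a small dataset, and Sect. 4 concludes.

## 2 Main results

For $u,v\in\{0,1\}^n$, let $D(u,v)$ be the set of attributes in which they differ.

**Definition 1** A point $c$ *blocks* $a$ and $a'$ if $D(a,c)\cap D(a',c)=\emptyset$. A set $U\subseteq\{0,1\}^n\setminus B$ is a *clique over* $B$ if every two of its members are blocked by a member of $B$. We denote by $\omega(n,q)$ the largest size of a clique over a set $B\subseteq\{0,1\}^n$ with $1\le|B|\le q$.

We identify observations with their indices when convenient. For a nonempty set $B$ of $-$ observations, an inequality *follows from* $B$ if it holds for all $(\mathbf x,\mathbf y)$ with $\mathbf x\in\{0,1\}^{2n}$ that satisfy (1) and the constraints (2) of the members of $B$.

**Proposition 1** *For a nonempty $U\subseteq S^+$, the inequality*

$$\sum_{i\in U}y_i\le 1\tag{4}$$

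*follows from $B$ if and only if $U$ is a clique over $B$. Inequality (3) follows from $B$ if and only if, in addition, $j\in J_i$ for all $i\in U$. Over all datasets with $n\ge2$ attributes and all $B$ with $|B|\le q$, the largest numbers of terms in (4) and (3) are $\omega(n,q)$ and $\omega(n-1,q)$, respectively.*

*Proof* The vectors $\mathbf x$ allowed by (1) correspond to the subcubes of $\{0,1\}^n$. We have $y_i=1$ exactly when the subcube contains $A_i$, and (2) says that it avoids a $-$ observation. The smallest subcube containing two points consists of the points that block them. This proves the first claim.

If $j\in J_i$ for all $i\in U$, then $x_j=1$ makes the left side of (3) zero. If $j\notin J_i$ for some $i\in U$, the subcube $\{A_i\}$ violates (3). This proves the second claim.

Finally, a clique in (3) and its blockers lie in the half of the cube on which literal $j$ is false, and this half is a cube of dimension $n-1$. □

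It therefore suffices to study $\omega$. Let $r=r(n)$ be the least positive integer with $\binom{r}{\lfloor r/2\rfloor}\ge n$. Then $r\le\log_2n+\log_2\log_2n+O(1)$.

**Theorem 1** *There is an absolute constant $C$ such that, for all $n,q\ge1$,*

$$\omega(n,q)\le 2n+\binom{q-1}{2}+Cq^2\min\Big\{1,\frac{n}{q^2}\Big\}^{1/80}.\tag{5}$$

*If $r+2\le q\le n$, then*

$$\omega(n,q)\ge 2n+\frac{q^2}{2}-(r+5)q.\tag{6}$$

**Corollary 1** *We have $\omega(n,q)=\Theta(n+q^2)$ uniformly for $1\le q\le n$. As $n\to\infty$:*

i) *$\omega(n,q)=(1+o(1))\,n$ if $q\le\log_2n-2\log_2\log_2n$;*

ii) *$\omega(n,q)=(2+o(1))\,n$ if $q\ge\log_2n+2\log_2\log_2n$ and $q=o(\sqrt n)$;*

iii) *$\omega(n,q)=(\frac12+o(1))\,q^2$ if $q/\sqrt n\to\infty$ and $q\le n$.*

Section 2.1 proves (6). Section 2.2 derives (5) and the corollary from Theorem 2, whose proof occupies Sect. 2.3.

### 2.1 Long inequalities from stars and from cliques

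We write $e_j$ for a unit vector and $\mathbf 0,\mathbf 1$ for the constant vectors. The star with center $\mathbf 0$ and leaves $e_1,\dots,e_n$ shows that $\omega(n,q)\ge n$.

Theorem 3 of [16] combines stars under the following condition. Whenever two distinct leaves arise from centers $b$ and $b'$ by changing attributes $j$ and $j'$, respectively, neither of these holds:

a) $j\ne j'$ and $j,j'\in D(b,b')$;

b) $j=j'\notin D(b,b')$.

We call such stars *compatible*.

**Proposition 2** *A set of $q$ compatible stars has at most $\min\{2n,\ n+\binom q2\}$ leaves.*

*Proof* Choose a center for each leaf $a$, and label the leaf by $(j,a_j)$, where $j$ is the changed attribute. Two leaves with the same label would satisfy b), so the labels are distinct.

Suppose that both $(j,0)$ and $(j,1)$ occur, on leaves with centers $b$ and $b'$. Then $j\in D(b,b')$. If another attribute $j'$ occurred twice with the same pair of centers, the leaf of $b$ at $j$ and the leaf of $b'$ at $j'$ would satisfy a). Hence at most $\binom q2$ attributes occur twice. □

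General cliques can be longer. The next construction joins two layers of a cube to a completely separating system, as studied by Spencer [13].

*Proof (of (6))* Let $p=q-r-1\ge1$, and split the attributes into blocks of sizes $p$ and $m=n-p\ge3$. Choose distinct $\lfloor r/2\rfloor$-subsets $F_1,\dots,F_m$ of $\{1,\dots,r\}$. For $s\le r$, define $z^s\in\{0,1\}^m$ by $z^s_l=1$ if and only if $s\in F_l$. Let $B$ consist of the at most $q$ points

$$(e_k,\mathbf 0)\ \ (k\le p),\qquad (e_1,\mathbf 1),\qquad (e_1,z^s)\ \ (s\le r).$$

Consider the points

$$(e_k+e_{k'},\mathbf 0)\ \ (k<k'\le p),\qquad (e_1,e_l),\ \ (e_1,\mathbf 1-e_l)\ \ (l\le m).$$

Every two of them are blocked by a member of $B$:

- Two points of the first kind are blocked by $(e_k,\mathbf 0)$, where $k$ is their common index if they have one, and any of their indices otherwise.
- A point of the first kind and any of the others are blocked by $(e_1,\mathbf 0)$.
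- Two points $(e_1,e_l)$ are blocked by $(e_1,\mathbf 0)$, and two points $(e_1,\mathbf 1-e_l)$ by $(e_1,\mathbf 1)$.
- The points $(e_1,e_l)$ and $(e_1,\mathbf 1-e_{l'})$ are blocked by $(e_1,\mathbf 0)$ if $l=l'$, and otherwise by $(e_1,z^s)$ for any $s\in F_l\setminus F_{l'}$.

At most $r$ of these points belong to $B$. Deleting them leaves a clique of size at least $\binom p2+2(n-p)-r$, which is at least the right side of (6). □

**Remark 1** Points of the first kind alone, with $p=q$, give $\omega(n,q)\ge\binom q2$ for all $q\le n$. By Proposition 2, stars are asymptotically optimal in range i) of Corollary 1, reach half of the optimum in range ii), and lose a factor of order $q^2/n$ in range iii). □

### 2.2 Counting the terms attribute by attribute

Fix a clique $U$ over $B$. Since the upper bounds below are nondecreasing in $q$, we may assume $|B|=q$. The *$j$-prefix* of a point consists of its first $j-1$ entries. Attribute $j$ is *branching* if two members of $B$ have the same $j$-prefix and differ at $j$.

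The *level* of $a\in U$ is the least $j$ such that no member of $B$ agrees with $a$ on attributes $1,\dots,j$. Choose $b(a)\in B$ with the same $j$-prefix as $a$. Every member of $B$ with this prefix differs from $a$ at $j$.

**Lemma 1** *Members of $U$ of the same level $j$ have distinct $j$-prefixes. Hence $|U|\le nq$. At most $\binom{q-1}2$ members of $U$ have a branching level.*

*Proof* Two members of level $j$ with the same $j$-prefix would also agree at $j$. Their blocker would agree with them on $1,\dots,j$, contrary to the definition of the level. So each level has at most $q$ members.

Let $\nu_j$ be the number of $j$-prefixes in $B$. If $j$ is branching, one of these prefixes continues with both values and belongs to no point of level $j$. That level then has at most $\nu_j-1$ members, and $\nu_j<\nu_{j+1}\le q$. The numbers $\nu_j$ of the branching attributes are therefore distinct elements of $\{1,\dots,q-1\}$, and summing gives the last claim. □

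For very small $q$, we use the reduction of Zhuravlev and Kogan [18].

**Proposition 3** $\omega(n,q)\le n+q2^{q-1}$.

*Proof* Group the attributes whose columns on $B$ are equal or complementary. There are at most $2^{q-1}$ groups, and after complementing some attributes, the members of $B$ are constant on each group.

Order each group cyclically. A point that is not constant on a group has a 1 followed by a 0 in it. Such points are therefore covered by at most $n$ subcubes that avoid $B$, each containing at most one member of $U$. The other members of $U$ remain a clique when only one attribute per group is kept. Lemma 1 bounds their number by $q2^{q-1}$. □

Now let $j$ be non-branching, and let $\sigma$ be a most frequent value of $a_j$ among the members of level $j$. Put

$$L_j=\{b(a): a\in U\text{ has level }j,\ a_j=\sigma\},\qquad P_j=\{c\in B: c_j=\sigma\},\qquad \lambda_j=|L_j|.$$

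Then $L_j\cap P_j=\emptyset$, and level $j$ has at most $2\lambda_j$ members.

Let $D_j(u,v)=D(u,v)\cap\{1,\dots,j-1\}$, and say that $c$ *$j$-blocks* $b$ and $b'$ if $D_j(b,c)\cap D_j(b',c)=\emptyset$. Two properties are all that we shall need:

(P1) Every two members of $L_j$ are $j$-blocked by a member of $P_j$.

(P2) A member of $B$ with the same $j$-prefix as a member of $P_j$ belongs to $P_j$.

For (P1), take a blocker of the two corresponding members of $U$. Property (P2) holds because $j$ is non-branching.

**Definition 2** Let $\delta(u,v)\in\mathbb R^n$ be the indicator vector of $D(u,v)$. A set $E$ of unordered pairs from $B$ *detects* $j$ if the span of $\{\delta(u,v):uv\in E\}$ contains a vector whose first nonzero entry is in position $j$.

**Lemma 2** *A set $E$ detects at most $|E|$ attributes. Let $b,b'\in L_j$ and $c,c'\in P_j$ satisfy $D_j(b,c)\cap D_j(b',c')=\emptyset$. If $E$ contains those of $bb'$, $bc'$, $b'c$, $cc'$ whose two members are distinct, then $E$ detects $j$.*

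*Proof* Vectors whose first nonzero entries are in different positions are linearly independent. For the second claim, let $\circ$ denote the entrywise product. Since $\delta(u,v)=(u-v)\circ(u-v)$,

$$\delta(b,c')+\delta(b',c)-\delta(b,b')-\delta(c,c')=2\,(b-c)\circ(b'-c').\tag{7}$$

The right side vanishes before position $j$ and is nonzero there. □

Taking all pairs for $E$ and $c=c'$, we see from (P1) that

$$|\{j\text{ non-branching}:\lambda_j\ge2\}|\le\binom q2.\tag{8}$$

**Remark 2** For an integer $x\ge2$, sample the members of $B$ independently with probability $2/x$, and let $E$ consist of the pairs that meet the sample. Then $\mathbb E|E|\le 2q^2/x$. A binomial variable with mean 2 has median 2, so each $j$ with $\lambda_j\ge x$ is detected with probability at least $1/2$. There are thus at most $4q^2/x$ such attributes. Summing over $x$ gives the explicit bound $\omega(n,q)\le2n+\binom{q-1}2+8q^2\ln q$. □

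To remove the logarithm, we must beat the rate $1/x$. We defer the proof of the following to the next subsection.

**Theorem 2** *For every integer $t\ge10$, at most $80q^2/t^{80}$ non-branching attributes $j$ have $\lambda_j\ge t^{79}$.*

*Proof (of (5))* By (8) and Theorem 2, there is an absolute constant $C_1$ such that, for every real $x\ge2$, at most $C_1q^2x^{-80/79}$ non-branching attributes have $\lambda_j\ge x$.

Let $M\le\min\{n,q^2\}$ be the number of those with $\lambda_j\ge2$. The $k$-th largest of their values $\lambda_j$ is at most $(C_1q^2/k)^{79/80}$. Their sum is therefore at most $80(C_1q^2)^{79/80}M^{1/80}$. Every other non-branching level has at most two members. With Lemma 1, we obtain

$$|U|\le 2n+\binom{q-1}2+160\,C_1^{79/80}\,q^2\,(M/q^2)^{1/80}.\qquad\square$$

*Proof (of Corollary 1)* The order of magnitude follows from (5), $\omega(n,q)\ge n$, and Remark 1. Part i) follows from $\omega(n,q)\ge n$ and Proposition 3. Parts ii) and iii) follow from (5) and (6). □

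### 2.3 Attributes shared by many terms

We construct one small random set $E$ that detects each attribute counted in Theorem 2 with constant probability.

Define

$$d_j(u,v)=\sum_{k\in D_j(u,v)}2^{-k},\qquad d=d_{n+1}.$$

Distinct points have distinct $d$-distances from any given point $b$. If $z$ and $c$ have different $j$-prefixes, then $d_j(b,z)\ne d_j(b,c)$, and $d$ orders these two distances in the same way as $d_j$. Each $d_j$ satisfies the triangle inequality, and $d_j(b,c)+d_j(c,b')=d_j(b,b')$ exactly when $c$ $j$-blocks $b$ and $b'$.

For $b\in B$, let $\Gamma(b)$ consist of the $\lfloor qt^{-40}\rfloor$ members of $B\setminus\{b\}$ nearest to $b$ under $d$. Form $R_1,\dots,R_5\subseteq B$ by including each point, independently of all other choices, with the respective probabilities

$$t^{-40},\qquad t^{-78},\qquad t^{-2},\qquad t^{-66},\qquad t^{-14}.$$

Let $E$ consist of:

- all pairs within $R_1$, and all pairs $bc$ with $b\in R_1$ and $c\in\Gamma(b)$;
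- all pairs within $R_2$, and all pairs between $R_2$ and $R_3$;
- all pairs between $R_4$ and $R_5$.

Then

$$\mathbb E|E|\le 4q^2/t^{80}.\tag{9}$$

We use the second moment method in a standard form. Consider a family of events, each requiring certain points to be included in certain $R_k$, and let $\mu$ be the sum of their probabilities. Suppose that, given any one event, the conditional probabilities of the events sharing a requirement with it, itself included, sum to at most $\Lambda$. The number $X$ of events that occur has $\mathbb EX^2\le\mu(\mu+\Lambda)$, so

$$\Pr[X>0]\ge\frac{\mu}{\mu+\Lambda}.\tag{10}$$

Fix a non-branching $j$ with $\lambda_j\ge t^{79}$. Choose $L\subseteq L_j$ with $|L|=t^{79}$, and write $P=P_j$. Call a subset of $L$ *large* if it has at least $t^{74}$ members. Each of the next three lemmas uses one of the three parts of $E$. The first treats pairs that are served by few blockers.

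**Lemma 3** *Let $G$ be a graph on a large set $V\subseteq L$ with independence number at most $\alpha$, where $\alpha\le t^{31}$ is a positive integer. Suppose that every edge is $j$-blocked by a member of a set $K\subseteq P$ with $\alpha|K|\le t^{66}$. Then $E$ detects $j$ with probability at least $1/3$.*

*Proof* As $|V|>\alpha$, the graph has an edge and $K\ne\emptyset$. Let $\bar K$ consist of the members of $B$ that have the same $j$-prefix as some member of $K$. By (P2), $\bar K\subseteq P$. For $b\in V$, let $c(b)$ be the member of $\bar K$ nearest to $b$ under $d$. It also minimizes $d_j(b,\cdot)$ on $\bar K$. Comparison with a $j$-blocker in $K$ shows that every edge $bb'$ satisfies

$$d_j(b,c(b))+d_j(b',c(b'))\le d_j(b,b').\tag{11}$$

We first show that $c(b)\in\Gamma(b)$ for most $b$. Suppose that $z\in B$ has $d(b,z)<d(b,c(b))$. Then $z\notin\bar K$, so $z$ and $c(b)$ have different $j$-prefixes, and $d_j(b,z)<d_j(b,c(b))$. By (11) and the triangle inequality, this cannot happen for the same $z$ at both ends of an edge. Each $z$ thus has this property for at most $\alpha$ vertices $b$. Consequently, all but at most $\alpha t^{40}\le t^{71}$ vertices have at most $qt^{-40}$ such points $z$. Since $b$ itself is one of these points, those vertices have $c(b)\in\Gamma(b)$.

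Divide those vertices into at most $|K|$ classes according to the $j$-prefix of $c(b)$. Cut each class into groups of size $s=\alpha t^7$, discarding the remainders. At most $|K|s\le t^{73}$ vertices are discarded, so the groups cover at least $|V|/2$ vertices. By Turán's theorem, each group induces a graph of average degree at least $s/\alpha-1=t^7-1$. The groups together contain at least $|V|(t^7-1)/4\ge t^{80}$ edges.

For each of these edges, consider the event that both ends lie in $R_1$. We have $\mu\ge1$ and may take $\Lambda=1+2st^{-40}\le2$. By (10), some such edge $bb'$ lies in $R_1$ with probability at least $1/3$.

The points $c(b)$ and $c(b')$ then agree in their first $j$ entries, and (11) shows that $c=c(b)$ $j$-blocks $b$ and $b'$. The pairs $bc(b)$, $b'c(b')$ and $bb'$ belong to $E$. The vector

$$\delta(b,c(b))+\delta(b',c(b'))-\delta(b,b')$$

agrees with $2(b-c)\circ(b'-c)$ in its first $j$ entries. Hence $E$ detects $j$. □

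Say that $c\in P$ is *heavy* for $b\in L$ if it $j$-blocks $b$ and $b'$ for at least $t^{77}$ other members $b'$ of $L$.

**Lemma 4** *If at least half of the members of $L$ have no heavy point, then $E$ detects $j$ with probability at least $1/19$.*

*Proof* Let $V$ be the set of these members. For each pair $bb'$ in $V$, choose a $j$-blocker $c\in P$ by (P1), and consider the event that $b,b'\in R_2$ and $c\in R_3$. Then

$$\mu=\binom{|V|}2t^{-158}\ge\frac19.$$

Condition on one event. The other events that share a requirement with it contribute as follows:

- Those sharing a member of $V$ but not the blocker contribute at most $2t^{79}t^{-78}t^{-2}=2/t$.
- Those sharing a member of $V$ and the blocker contribute at most $2t^{77}t^{-78}=2/t$.
- Those sharing only the blocker contribute at most $\frac12t^{79}t^{77}t^{-156}=1/2$.

We may therefore take $\Lambda=2$ in (10). Whenever an event occurs, Lemma 2 applies with $c'=c$. □

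Call $(b,c)\in L\times P$ *good* if the members of some large subset of $L$ agree with one another on every attribute in $D_j(b,c)$.

**Lemma 5** *If there are $t^{28}$ pairwise disjoint good pairs, then $E$ detects $j$ with probability at least $1/4$.*

*Proof* Let $(b_k,c_k)$ be these pairs and $V_k$ the corresponding large sets. Let $K_k$ consist of the members of $P$ that $j$-block some pair in $V_k$. If some $|K_k|\le t^{66}$, apply Lemma 3 to the complete graph on $V_k$, with $\alpha=1$. We may thus assume that all $|K_k|>t^{66}$.

With probability at least $1-1/e$, the set $R_5$ contains both members of some pair $(b_k,c_k)$. Condition on $R_5$ and fix such a $k$. The sets $V_k$ and $K_k$ are disjoint and have at least $t^{66}$ members each. With probability at least $(1-1/e)^2$, therefore, $R_4$ contains some $b'\in V_k$ and some $c'\in K_k$.

The set $V_k$ is constant on each attribute in $D_j(b_k,c_k)$. Since $c'$ $j$-blocks two members of $V_k$, it takes the same values there. Hence $D_j(b_k,c_k)\cap D_j(b',c')=\emptyset$. All pairs required by Lemma 2 run between $R_4$ and $R_5$, so $E$ detects $j$. Finally, $(1-1/e)^3>1/4$. □

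*Proof (of Theorem 2)* We show that Lemma 3 applies whenever the hypotheses of Lemmas 4 and 5 both fail.

Take a maximal family of disjoint good pairs, and let $W\subseteq L$ and $K\subseteq P$ be the sets of their first and second members. Both sets have fewer than $t^{28}$ elements. By maximality,

$$(b,c)\text{ good and }b\notin W\quad\Longrightarrow\quad c\in K.\tag{12}$$

Let $V$ consist of the members of $L\setminus W$ that have a heavy point. It is large, because $|V|\ge t^{79}/2-t^{28}$. For $b\in V$, choose a heavy point $h(b)$, and let $T(b)$ be the set of $b'\in L$ such that $h(b)$ $j$-blocks $b$ and $b'$. Then $|T(b)|\ge t^{77}$, and all members of $T(b)$ agree with $h(b)$ on $D_j(b,h(b))$. So $(b,h(b))$ is good, and $h(b)\in K$ by (12).

Define a graph $G$ on $V$ by joining $b$ and $b'$ when $h(b)=h(b')$ and $T(b)\cap T(b')$ is large. An independent set cannot contain $2t^2$ vertices with the same $h(b)$. Indeed, the union of their sets $T(b)$ would have at least

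$$2t^2\cdot t^{77}-\binom{2t^2}2t^{74}>t^{79}=|L|$$

members. The independence number of $G$ is thus at most $2t^2|K|\le t^{31}$.

Let $bb'$ be an edge, put $h=h(b)=h(b')$, and let $c\in P$ be a $j$-blocker of $b$ and $b'$. Then

$$D_j(b,c)\subseteq D_j(b,b')\subseteq D_j(b,h)\cup D_j(b',h).$$

All members of the large set $T(b)\cap T(b')$ agree with $h$ on the last set. Hence $(b,c)$ is good, and $c\in K$ by (12). Lemma 3 now applies with $\alpha=t^{31}$, since $\alpha|K|\le t^{59}$.

In every case, $E$ detects $j$ with probability at least $1/20$. The distribution of $E$ does not depend on $j$. By Lemma 2 and (9), the number of attributes under consideration is at most $20\,\mathbb E|E|\le80q^2/t^{80}$. □

### 2.4 Strength of the resulting relaxation

Let $S^+\neq\emptyset$. Denote by $z_0$ the maximum of $\sum_{i\in S^+}y_i$ over the McCormick relaxation of (1)–(2), with all variables in $[0,1]$. Denote by $z_q$ the maximum after adding every inequality (3) or (4) that follows from at most $q$ of the $-$ observations. Different inequalities may use different observations, and $|S^-|$ is unrestricted.

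**Corollary 2** *For $n\ge2$, the largest value of $z_0/z_q$ over datasets with $n$ attributes lies between $(1-1/n)\,\omega(n,q)$ and $\omega(n,q)$. In particular, it is $\Theta(n+q^2)$ for $q\le n$ and has the asymptotic values given in Corollary 1.*

*Proof* Let $(\mathbf x,\mathbf y)$ be feasible for the McCormick relaxation. By Proposition 1, each added inequality has at most $\omega(n,q)$ terms, and each term separately is at most its right side. So $(\mathbf x,\mathbf y/\omega(n,q))$ satisfies all added inequalities, which proves the upper bound.

Conversely, take a maximum clique as the $+$ data and the set $B$ over which it is a clique as the $-$ data. Then $z_q\le1$. The point with all $x_j=1/n$ and all $y_i=1-1/n$ shows that $z_0\ge(1-1/n)\,\omega(n,q)$. □

**Remark 3** The size of the model is limited in the same way. An inequality (3) replaces $|U|$ of the $nm^+$ McCormick inequalities. If each is derived from at most $q$ constraint terms, then at least $nm^+/\omega(n-1,q)$ of them are needed to replace all. □

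## 3 Illustrative example: stars and cliques on one dataset

Let $n=6$. The $-$ data are $e_1,\dots,e_6$, and the $+$ data are $\mathbf 0$ and the 15 vectors $e_k+e_l$. Every $+$ observation is a leaf of some star. The $+$ data form a clique: two vectors of weight two are blocked as in Sect. 2.1, and $e_k$ blocks $\mathbf 0$ and $e_k+e_l$. Thus (4) holds with all 16 terms and gives the integer optimum, which is 1. Restricting to the 11 observations whose sixth entry is zero gives an inequality (3) with right side $1-x_6$.

Compatible stars contain at most 7 of these observations. In the proof of Proposition 2, every leaf of weight two receives one of the six labels $(j,1)$, and only $\mathbf 0$ can be added to those. Consider the point with all $x_j=1/6$ and all $y_i=5/42$. It satisfies the McCormick relaxation, every inequality (3) with at most 7 terms, and the edge inequalities $y_i\le x_j$ of [16]. Its objective value is $40/21$. The 11-term inequality cuts it off, since $55/42>5/6$.

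The example also shows how Sect. 2.2 counts terms. For $k<l$, the point $e_k+e_l$ has level $l$, and $\mathbf 0$ has level 6. Attributes $1,\dots,5$ are branching, and their levels contain $0+1+2+3+4=\binom52$ points, so the last bound of Lemma 1 is attained. Attribute 6 is non-branching, with $L_6=\{e_1,\dots,e_5\}$ and $P_6=\{e_6\}$.

## 4 Conclusion

This paper studied how many objective terms of the pattern generation program can be merged, with unit coefficients, by means of $q$ constraint terms. For $q\le n$, the answer is $\Theta(n+q^2)$. Once about $\log_2n$ constraint terms are available, further ones bring asymptotically nothing until $q$ is of order $\sqrt n$. Beyond that point, the longest inequalities have about $q^2/2$ terms, while those from compatible stars never have more than $2n$.

These are worst-case, asymptotic statements. Our constant $C$ is very large, and neither it nor the exponent $1/80$ has been optimized. We have not determined the leading constant when $q$ is close to $\log_2n$ or of order $\sqrt n$. In the latter range, (6) suggests the value $(1+o(1))(2n+q^2/2)$.

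The range $q>n$ is also open in general. For each fixed $k$, the bound $nq$ has the right order at $q=\binom n{k-1}$, because the vectors of weight $k$ form a clique over those of weight $k-1$. We do not know whether $\omega(n,q)$ has further plateaus between these values of $q$.

## References

1. Boros, E., Elbassioni, K., Gurvich, V., Khachiyan, L., Makino, K.: An intersection inequality for discrete distributions and related generation problems. In: ICALP 2003, Lecture Notes in Computer Science, vol. 2719, pp. 543–555 (2003)
2. Boros, E., Hammer, P.L., Ibaraki, T., Kogan, A., Mayoraz, E., Muchnik, I.: An implementation of logical analysis of data. IEEE Trans. Knowl. Data Eng. **12**, 292–306 (2000)
3. Čepek, O., Kučera, P., Savický, P.: Boolean functions with a simple certificate for CNF complexity. Discrete Appl. Math. **160**, 365–382 (2012)
4. D'yakonov, A.G.: Implementation of a class of Boolean functions with a small number of zeros by irredundant disjunctive normal forms (in Russian). Zh. Vychisl. Mat. Mat. Fiz. **41**(5), 828–835 (2001)
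5. Granin, S., Maximov, Yu.: Average case complexity of DNFs and Shannon semi-effect for narrow subclasses of Boolean functions (in Russian). arXiv:1501.03444 (2015)
6. Hellerstein, L., Kletenik, D.: On the gap between ess(f) and cnf_size(f). Discrete Appl. Math. **161**, 19–27 (2013)
7. Jansen, B.M.P., Pieterse, A.: Optimal sparsification for some binary CSPs using low-degree polynomials. ACM Trans. Comput. Theory **11**(4) (2019)
8. Kogan, A.Yu.: On lower bounds for the complexity of disjunctive normal forms of Boolean functions with a small number of zeros (in Russian). Zh. Vychisl. Mat. Mat. Fiz. **27**(12), 1868–1877 (1987)
9. Lovász, L.: Chromatic number of hypergraphs and linear algebra. Studia Sci. Math. Hungar. **11**, 113–114 (1976)
10. Maximov, Yu.: Shortest and minimal disjunctive normal forms of complete functions (in Russian). arXiv:1501.01331 (2015)
11. McCormick, G.: Computability of global solutions to factorable nonconvex programs: part I. Math. Program. **10**, 147–175 (1976)
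12. Mubayi, D., Turán, G., Zhao, Y.: The DNF exception problem. Theor. Comput. Sci. **352**, 85–96 (2006)
13. Spencer, J.: Minimal completely separating systems. J. Combin. Theory **8**, 446–447 (1970)
14. Triantaphyllou, E., Soyster, A.L.: On the minimum number of logical clauses inferred from examples. Comput. Oper. Res. **23**(8), 783–799 (1996)
15. Yan, K., Ryoo, H.S.: 0–1 multilinear programming as a unifying theory for LAD pattern generation. Discrete Appl. Math. **218**, 21–39 (2017)
16. Yan, K., Ryoo, H.S.: A multi-term, polyhedral relaxation of a 0–1 multilinear function for Boolean logical pattern generation. J. Global Optim. **74**, 705–735 (2019)
17. Yan, K., Ryoo, H.S.: Graph, clique and facet of Boolean logical polytope. J. Global Optim. **82**, 1015–1052 (2022)
18. Zhuravlev, Yu.I., Kogan, A.Yu.: Realization of Boolean functions with a small number of zeros by disjunctive normal forms and related problems (in Russian). Dokl. Akad. Nauk SSSR **285**(4), 795–799 (1985)
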